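# ON MAXMIN STRATEGIES FOR IMMUNIZING MULTIPLE LIABILITIES AGAINST SHOCKS WITH A CONCAVE MODULUS

Claude

*Autonomous unpublished manuscript*

**Summary.** We look for the long-only bond portfolio that maximizes the worst-case ratio of assets to an arbitrary finite stream of fixed liabilities. Nothing is linearized, so finding the worst shock is a nonconvex problem. Suppose that the forward rate shocks on $[0,T]$ are bounded by $b$ and that their increments obey a one-sided or two-sided concave modulus. We show that one explicit linear program, of size polynomial in $bT/\varepsilon$ and the number of bonds, solves the problem up to the factor $e^{\varepsilon}$. Unless P = NP, concavity cannot be dropped, and $1/\varepsilon$ cannot be replaced by $\log(1/\varepsilon)$, even for Hölder shocks.

**Keywords:** immunization, multiple liabilities, maxmin portfolio, Hölder shocks, linear programming, NP-hardness.

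## 1. INTRODUCTION

An insurer or a pension fund that owes a stream of payments needs to know what fraction of its debt is covered after the worst admissible change of interest rates, and which bonds make this fraction largest. For parallel shifts the answer goes back to Redington (1952) and Fisher and Weil (1971). Bierwag and Khang (1979) recognized duration matching as a maxmin strategy. Shiu (1988) proved that, in the classical setting, several liabilities can be immunized only by immunizing each of them separately.

Nonparallel shocks usually rule out perfect immunization. Fong and Vasicek (1984), Nawalkha and Chambers (1996), Balbás and Ibáñez (1998) and Balbás, Ibáñez and López (2002) therefore bounded the loss by dispersion measures. Kałuszka and Kondratiuk-Janyska (2004) unified these bounds. They introduced the class of shocks whose upward increments are limited by a function $w$, and suggested functions $w$ modelled on Brownian paths. For several liabilities they advised separate immunization. This gives a lower bound only, since each subportfolio is charged with its own worst shock. Other lower bounds were given by Kondratiuk-Janyska and Kałuszka (2006).

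Less is known about the guaranteed value itself. Luxenberg, Schiele and Boyd (2024) computed the worst-case value of a long-only portfolio by convex optimization. Their argument also applies to a single liability, but convexity is lost when there are more. Balbás and Romera (2007) formulated maxmin hedging of multiple liabilities in Banach spaces. De Vries and Toda (2026) pointed out the nonconvexity and solved the problem to first order in the size of the shock. A search through scenarios is too slow: for shocks with Hölder exponent $p$, an $\varepsilon$-net of discount curves has at least $\exp(c\varepsilon^{-1/(1+p)})$ elements (Kolmogorov and Tikhomirov, 1959). Dynamic programming over maturities meets another obstacle, because a Hölder condition links each maturity with all earlier ones.

Our purpose is to solve the global problem, to any prescribed accuracy, for every concave modulus. Section 3 gives an exact recursive description of the shocks on any finite set of maturities. Section 4 turns it into a linear program of polynomial size for bounded shocks, and estimates the error of imposing a bound on the unbounded classes used in the literature. We know of no earlier polynomial-time method for Hölder shocks with $0<p<1$. The degree of our polynomial is high, and we make no claim about practical speed. Section 5 shows that, unless P = NP, neither nonconcave moduli nor exponentially small errors can be handled in polynomial time.

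## 2. PRELIMINARY NOTATIONS

All payments fall on finitely many dates in $[0,T]$, and $m\in[0,T]$ is a reference date. Under the current forward curve, let $c_{it}\ge0$ be the time-$m$ value of the payment of bond $i$ at date $t$. Let $L_t\ge0$ be that of the liability due at $t$, with some $L_t>0$. The bond prices are $P_1,\dots,P_n>0$ and the budget is $C>0$.

**Definition.** A portfolio $q$ is **feasible** if $q\ge0$ and $\sum_iq_iP_i=C$. Put $A_t(q)=\sum_iq_ic_{it}$. The **funding ratio** after an additive shock $k$ to the forward curve, and the **guaranteed value** over a class $K$, are

$$V(q,k)=\frac{\sum_tA_t(q)\exp\left(\int_t^mk\right)}{\sum_tL_t\exp\left(\int_t^mk\right)},\qquad V(q,K)=\inf_{k\in K}V(q,k).\tag{1}$$

The ratio does not depend on the upper limit of integration. If all the integrals change by at most $\delta$, it changes by a factor of at most $e^{2\delta}$. Our problem is

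**P1:** maximize $V(q,K)$ over feasible portfolios $q$.

**Definition.** A **modulus** is a nondecreasing function $w:[0,\infty)\to[0,\infty)$ with $w(0)=0$, possibly with a jump at zero. The class $K(w_+,w_-,a,b)$ consists of the measurable shocks $k:[0,T]\to\mathbb R$ with $|k(m)|\le a$, $\sup|k|\le b$ and

$$-w_-(t-s)\le k(t)-k(s)\le w_+(t-s)\quad\text{for all }s<t.\tag{2}$$

Here $0\le a\le\infty$ and $0<b\le\infty$. We also admit $w_-=\infty$, the one-sided case.

In Sections 3 and 4 the moduli are concave. We shall use two facts.

- Condition (2) survives composing $k$, on either side, with a nondecreasing 1-Lipschitz map.
- If (2) holds on a closed set, it survives linear interpolation over the gaps of that set. Indeed, $w_+(t-s)-k(t)+k(s)$ vanishes for $s=t$ and is concave in each variable within a gap. The same is true for the lower inequality.

In statements about running time the data are rational numbers written in binary, and the moduli can be evaluated to any number of digits in polynomial time.

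## 3. RECURSIVE DESCRIPTION OF SHOCKS

A concave modulus is an infimum of affine functions. Hence (2) says that, for every width, the graph of $k$ lies in a tube of that width with suitably bounded slope. This idea is due to Korneichuk (see Korneichuk, 1991). The tubes we use are those of the taut string (Davies and Kovac, 2001), whose knots are known to be nested as the width varies (Friedman et al., 2007). We use this nesting to generate all admissible shocks by local rules.

Fix dates $t_1<\dots<t_N$. A **pin** $\beta$ consists of one of these dates $t_\beta$, a level $x_\beta\in\mathbb R$ and a side $\sigma_\beta\in\{0,1\}$. Its **foot** at width $y\ge0$ is the point $(t_\beta,x_\beta-\sigma_\beta y)$. We add two dummy pins $\ominus$ and $\oplus$ in positions $0$ and $N+1$, and order pins by position. Two pins are **compatible** if one of them is dummy or their dates and levels satisfy (2).

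Let $\alpha<\gamma$ be pins, not both dummy. Let $l^y$ be the line through their feet, taken horizontal if one pin is dummy. Between the pins,

$$l^y(t)=l^0(t)-\theta(t)y\quad\text{with }0\le\theta(t)\le1.$$

The **strip** of width $y$ from $\alpha$ to $\gamma$ is the region between $l^y$ and $l^y+y$. For a pin $\beta$ strictly between them with $\sigma_\beta\ne\theta(t_\beta)$, put

$$y(\alpha,\beta,\gamma)=\frac{x_\beta-l^0(t_\beta)}{\sigma_\beta-\theta(t_\beta)}.$$

This is the width at which the foot of $\beta$ lies on $l^y$. We also put $y(\ominus,\beta,\oplus)=\infty$.

We now define sets $\mathcal S(\alpha,\gamma,y)$ of sequences indexed by the dates strictly between $\alpha$ and $\gamma$. For incompatible pins the set is empty. For compatible adjacent pins it contains just the empty sequence. In the remaining case

$$\mathcal S(\alpha,\gamma,y)=\bigcup_\beta\ \mathcal S(\alpha,\beta,y')\times\{x_\beta\}\times\mathcal S(\beta,\gamma,y'),\qquad y'=y(\alpha,\beta,\gamma),\tag{3}$$

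where $\beta$ runs over the pins for which $y'$ is defined and $0\le y'\le y$. A derivation by (3) tests only $O(N)$ pairs of dates, and each step remembers only two pins and one width.

**Theorem 1.** *For concave moduli, $\mathcal S(\ominus,\oplus,\infty)$ is exactly the set of sequences $(x_1,\dots,x_N)$ that satisfy (2) for all pairs of dates.*

**Proof.** Let $x$ satisfy (2). We use only pins on its graph, and any two of these are compatible. We claim that if the graph between $\alpha$ and $\gamma$ lies in their strip of some finite width not exceeding $y$, then this part of $x$ belongs to $\mathcal S(\alpha,\gamma,y)$.

We argue by induction on the number of intermediate dates. If there is at least one, let $y'\in[0,y]$ be the least width for which

$$-\theta(t_j)y'\le x_j-l^0(t_j)\le(1-\theta(t_j))y'$$

holds at all of them. If $y'>0$, one of these inequalities is an equality with a nonzero coefficient of $y'$. It gives a pin $\beta$ with $y(\alpha,\beta,\gamma)=y'$. If $y'=0$, any intermediate date with a side $\sigma\ne\theta(t_j)$ gives such a pin. At width $y'$, the strips from $\alpha$ to $\beta$ and from $\beta$ to $\gamma$ are the two parts of the strip from $\alpha$ to $\gamma$. The claim follows by induction.

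Put the first pin at a minimum of $x$, with side $0$. The two horizontal strips that it determines contain the graph when they are wide enough. Hence $x\in\mathcal S(\ominus,\oplus,\infty)$.

Conversely, let $x$ be derived by (3). The derivation is a binary tree with one pin $\beta$ at each date. Each pin has a width $y_\beta\ge0$, namely the number $y'$ at its step. These widths do not increase down the tree, and only the root has infinite width.

For $z\ge0$, let $g_z$ be the polygonal line through the feet, at width $z$, of the pins with $y_\beta\ge z$. We continue it horizontally at both ends. This set of pins is closed under taking ancestors. Therefore any two neighbours in it occur as a pair $(\alpha,\gamma)$ in the derivation, and so they are compatible.

Let $z$ decrease, and in case of ties insert parents before children. Each new foot lies on the current line, so $g_z$ depends continuously on $z$. Between insertions, $-1\le\partial g_z/\partial z\le0$. Since $g_0$ interpolates $x$,

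$$g_z(t_j)\le x_j\le g_z(t_j)+z.\tag{4}$$

Fix $i<j$. By concavity and monotonicity there are $y,\ell\ge0$ such that $w_+(t)\le y+\ell t$ for all $t\ge0$, with equality at $t=t_j-t_i$. We show that all slopes of $g_z$ are at most $\ell$ when $z\ge y$.

The slope between two consecutive dates is continuous in $z$ and is zero for large $z$. Between insertions it is either zero or equal to

$$\frac{x_\gamma-x_\alpha-(\sigma_\gamma-\sigma_\alpha)z}{t_\gamma-t_\alpha}$$

for neighbouring pins $\alpha<\gamma$. If $\sigma_\gamma-\sigma_\alpha=1$ and $z\ge y$, this is at most $\ell$ by compatibility. Otherwise it does not increase as $z$ decreases. Thus it never exceeds $\ell$ for $z\ge y$.

Now (4) with $z=y$ gives

$$x_j-x_i\le y+\ell(t_j-t_i)=w_+(t_j-t_i).$$

The lower inequality in (2) is symmetric. $\square$

Theorem 1 remains true if the level at each date is restricted to a given set, because the proof uses only pins on the graph of $x$.

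## 4. MAXMIN PORTFOLIOS

Let $K=K(w_+,w_-,a,b)$ with $b<\infty$, and let $0<\varepsilon<1$. Put

$$M=\lceil28\,bT/\varepsilon\rceil,\qquad h=T/M,\qquad\eta=b/M.$$

As dates $t_1<\dots<t_{M+1}$ take the points of $m+h\mathbb Z$ in $(-h,T]$. Allow the levels in $\eta\mathbb Z\cap[-b,b]$, and at the date $m$ only those in $[-a,a]$.

Replace compatibility by any test that accepts the pairs satisfying (2) with $w_\pm+\eta$ and rejects those violating (2) with $w_\pm+2\eta$. Approximate values of $w_\pm$ suffice for such a test. Let $\mathcal X$ be the resulting set $\mathcal S(\ominus,\oplus,\infty)$. Adding a positive constant on $(0,\infty)$ keeps a modulus concave. By Theorem 1, $\mathcal X$ therefore contains every sequence of allowed levels satisfying (2) with $w_\pm+\eta$, and every member of $\mathcal X$ satisfies (2) with $w_\pm+2\eta$.

Choose a rational $\varrho$ with $|\ln\varrho+h\eta|\le h\eta/M$. We use $E(F)=\varrho^{F/\eta}$ as a rational substitute for $e^{-hF}$. For a real number $v$ let

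$$c_j=\sum_{t_j\le t<t_j+h}\big(A_t(q)-vL_t\big).$$

This net flow is linear in $(q,v)$.

A **state** is a quadruple $(\alpha,\gamma,y,F)$ such that $\mathcal S(\alpha,\gamma,y)$ contains a sequence with sum $F$. The set $\mathcal S(\alpha,\gamma,y)$ changes only when $y$ reaches one of the numbers $y(\alpha,\beta,\gamma)$. We therefore identify all widths from one such number up to, but excluding, the next. With one variable $Z$ for each state, we propose the strategy

**P2:** maximize $v$ over feasible $q$ and real $v,Z$, subject to

$$Z(\alpha,\gamma,y,0)=0\quad\text{for adjacent }\alpha,\gamma,\tag{5}$$

$$Z(\alpha,\gamma,y,F)\le Z(\alpha,\gamma,y^-,F)\quad\text{for consecutive widths }y^-<y,\tag{6}$$

$$Z(\alpha,\gamma,y',F+x_\beta+G)\le Z(\alpha,\beta,y',F)+E(F)\,c_j+E(F+x_\beta)\,Z(\beta,\gamma,y',G),\tag{7}$$

$$Z(\ominus,\oplus,\infty,F)\ge0.\tag{8}$$

In (7), $t_\beta=t_j$ and $y'=y(\alpha,\beta,\gamma)\ge0$. Each constraint is imposed whenever all its quadruples are states.

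**Theorem 2.** *Let the moduli be concave and $b<\infty$. The linear program P2 has $n+O(M^8)$ variables and $n+O(M^{10})$ constraints. It can be constructed and solved in time polynomial in $bT/\varepsilon$ and the length of the data. Its solution $(q^*,v^*)$ satisfies*

$$e^{-\varepsilon/2}v^*\le V(q^*,K)\le\sup_{q\text{ feasible}}V(q,K)\le e^{\varepsilon/2}v^*.\tag{9}$$

*With $q$ held fixed, the same program gives $V(q,K)$ up to the factor $e^{\varepsilon/2}$.*

**Proof.** *Step 1: size.* There are $O(M^2)$ pins, $O(M^2)$ widths for each pair of pins, and $O(M^2)$ sums. This gives the two counts. The recursion (3) lists the states in polynomial time. All coefficients have polynomial length, so the program is solvable in polynomial time (Khachiyan, 1979).

*Step 2: the value of the program.* Give a sequence $(x_{i+1},\dots,x_{l-1})$ the value

$$\sum_{i<j<l}c_j\,E(x_{i+1}+\dots+x_{j-1}).$$

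For each state let $Z^*$ be the least value of a sequence in $\mathcal S(\alpha,\gamma,y)$ with sum $F$. For nonadjacent pins, (3) shows that $Z^*$ equals the least of the corresponding right-hand sides of (6) and (7), evaluated at $Z^*$. Thus $Z^*$ satisfies (5)–(7).

Every solution of (5)–(7) satisfies $Z\le Z^*$. This follows by induction on the distance between the pins and then on the width, since $E>0$. Consequently $(q,v)$ extends to a solution of (5)–(8) exactly when every $x\in\mathcal X$ has nonnegative value. This means that

$$v\le\min_{x\in\mathcal X}\tilde V(q,x),$$

where $\tilde V$ is the ratio (1) with the discount factor $E(F_j)$, $F_j=x_1+\dots+x_{j-1}$, on $[t_j,t_j+h)$. Note that $|\ln E(F_j)+hF_j|\le bh$.

*Step 3: from shocks to sequences.* Let $k\in K$, and extend it by its end values outside $[0,T]$. Let $k^\circ(t)$ equal $k(t)$ for $t\le m$, $k(m)$ on $[m,m+h]$, and $k(t-h)$ afterwards. Then $k^\circ$ satisfies (2), and so do its averages over the cells $[t_j,t_j+h]$. The average over the cell starting at $m$ is $k(m)$.

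Round these averages towards zero to multiples of $\eta$. The resulting sequence $x$ has allowed levels and satisfies (2) with $w_\pm+\eta$, so $x\in\mathcal X$. For $t\in[t_j,t_j+h)$,

$$\left|\int_{t_1}^tk-hF_j\right|\le4bh.$$

Here $2bh$ comes from the inserted flat piece, $\eta T=bh$ from rounding, and $bh$ from the incomplete cell.

*Step 4: from sequences to shocks.* Let $x\in\mathcal X$. Put $d_{ij}=w_+(t_j-t_i)$ for $i\le j$ and $d_{ij}=w_-(t_i-t_j)$ for $i>j$. The moduli are monotone and subadditive, so $d$ satisfies the triangle inequality. As in McShane (1934), the sequence $x'_j=\min_i(x_i+d_{ij})$ satisfies (2). Moreover $x_j-2\eta\le x'_j\le x_j$.

Move each $x'_j$ towards zero by $2\eta$, stopping at zero. The result $x''$ satisfies (2), $|x''_j|\le|x_j|$ and $|x''_j-x_j|\le4\eta$. Its linear interpolation $k$, held constant after the last date, belongs to $K$. For $t\in[t_j,t_j+h)$,

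$$\left|\int_{t_1}^tk-hF_j\right|\le6bh.$$

Here $4bh$ comes from $x''-x$, $bh$ from the trapezoid rule, and $bh$ from the incomplete cell.

In both directions the logarithms of the discount factors differ by at most $7bh$. Hence, for every feasible $q$, the numbers $V(q,K)$ and $\min_{\mathcal X}\tilde V(q,\cdot)$ agree up to the factor $e^{14bh}\le e^{\varepsilon/2}$. Together with Step 2 this proves the theorem. $\square$

Several classes in the literature have $b=\infty$, so we now estimate the effect of the bound. Write $K^b=K(w_+,w_-,a,b)$ and introduce the following quantities.

- $W=w_+(T)$ if $w_-=\infty$, and $W=\max(w_+(T),w_-(T))$ otherwise.
- $\Delta$ is the least distance between distinct points among $0$, $m$, $T$ and the payment dates.
- $H$ is the maximum over feasible $q$ of $\sum_t(A_t(q)+L_t)$, divided by the least positive $L_t$.

**Theorem 3.** *Let $b>2W$, and let $b\ge a+W$ if $a<\infty$. Suppose that $\tau=2H\exp\big(WT-(b-2W)\Delta\big)<1$. Then, for every feasible $q$,*

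$$(1-\tau)^2\,V(q,K^b)-2\tau\le V(q,K^\infty)\le V(q,K^b).$$

**Proof.** The right inequality is clear. If $w_-$ and $a$ are both finite, then $K^b=K^\infty$, so we exclude this case.

For $k\in K^\infty$ we construct $k'\in K^\infty$ with

$$\min(\inf k,0)\le k'\le b,\qquad V(q,k')\le\frac{V(q,k)+\tau}{1-\tau}.$$

The map $k(t)\mapsto-k(T-t)$, with all dates reflected, preserves (1) and (2). Applying the construction before and after this map therefore gives a shock in $K^b$ with ratio at most $(V(q,k)+2\tau)/(1-\tau)^2$, as required.

Let $r$ be the first liability date, $s=r+\Delta$ and $b_1=b-W$. Use the discount factors $D(t)=\exp(-\int_r^tk)$.

*Case 1: $r=T$, or $k\le b_1$ somewhere on $[0,r]$.* Then $k\le b$ after $r$. The shock $k'=\min(k,b)$ only lowers the value of the assets paid before $r$.

In the other cases $k>b_1$ on $[0,r]$. If $a<\infty$, this forces $m\ge s$.

*Case 2: the mean of $k$ on $[r,s]$ is at most $b_1-W$.* This is possible only if $w_-=\infty$, and it implies $k\le b_1$ on $[s,T]$. Put $k'=\min(k+c\mathbf 1_{[0,s)},b_1)$, with $c\ge0$ chosen by continuity to preserve the integral over $[r,s]$. Again only the assets paid before $r$ are affected, and their value falls.

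*Case 3: that mean exceeds $b_1-W$.* Then $D(s)\le\mu=e^{-(b-2W)\Delta}$. Let $t^*$ be the supremum of $s$ and of all $t\ge s$ with $k(t)>W$. Since $k>0$ on $[s,t^*)$, we have $D\le\mu$ on $[s,t^*]$.

Let $k_1=\min(k,W)$, and scale its discount factors $D_1$ so that $D_1=D$ on $[t^*,T]$. Then $D_1\le\mu e^{WT}$ on $[0,t^*]$. Let $k_2=b_1\mathbf 1_{[0,s)}$ if $w_-=\infty$, and $k_2\equiv b_1$ otherwise. Scale its discount factors so that $D_2(r)=1$. Then $D_2\le D$ on $[0,r]$ and $D_2\le\mu$ on $[s,T]$. Both shocks belong to $K^\infty$.

It follows that $D_1+D_2\le D+2\mu e^{WT}$ at every payment date, and $D_1+D_2\ge D-\mu$ at every liability date. Since $\sum_tL_tD(t)\ge L_r$, the funding ratio computed with $D_1+D_2$ is at most $(V(q,k)+\tau)/(1-\tau)$. That ratio is a weighted mean of $V(q,k_1)$ and $V(q,k_2)$, so one of these two shocks serves as $k'$. $\square$

**Example 1.** The class $K_a(w)$ of Kałuszka and Kondratiuk-Janyska (2004) is $K(w,\infty,a,\infty)$. The functions they proposed are $\lambda t^p$ with $0<p<1/2$, and $\lambda\sqrt{t\ln(T/t)}$. Both are concave moduli, once the second is held constant from its maximum on. For any concave $w$ and any liabilities, Theorems 2 and 3 give a feasible $q^*$ with

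$$V(q^*,K_a(w))\ge(1-\tau)^2e^{-\varepsilon}\sup_qV(q,K_a(w))-2\tau.$$

The time is polynomial in the length of the data, $1/\varepsilon$, $\log(1/\tau)$, $T/\Delta$, $WT$ and, if it is finite, $aT$.

**Example 2.** The same conclusion holds for the shocks of Fong and Vasicek ($w_+=\lambda t$, $w_-=\infty$), for those of Balbás and Ibáñez ($w_\pm=\lambda$ for $t>0$), and for two-sided Hölder shocks ($w_\pm=\lambda t^p$, $0<p\le1$). The class of Nawalkha and Chambers is covered directly by Theorem 2, with $w_\pm=2b$ for $t>0$, after the midpoint of their range of shocks is absorbed into the initial curve.

## 5. LIMITS OF COMPUTATION

In this section there is a single bond, and we only try to evaluate $V(q,K)$. Given net flows $c_t$ of either sign, take the positive ones as assets and the negative ones as liabilities. Then

$$V(q,k)=1+\frac{S(k)}{L(k)},\qquad S(k)=\sum_tc_t\exp\left(\int_t^mk\right),$$

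where $L(k)$ is the denominator in (1). Suppose that $L(k)\le\bar L$ on $K$ and $|\inf_KS|\ge\mu$. Then the sign of $\inf_KS$ can be read off from $V(q,K)$, known with a relative error that is a small multiple of $\mu/\bar L$. Rounding the flows to rationals with a smaller relative error does no harm.

**Theorem 4.** *Fix a rational $p\in(0,1)$. Consider the classes with $w_+=\lambda t^p$, $a=0$, $b<\infty$, and either $w_-=w_+$ or $w_-=\infty$. Unless P = NP, no algorithm computes $V(q,K)$ up to the factor $e^\varepsilon$ in time polynomial in the length of the data, $bT$ and $\log(1/\varepsilon)$.*

**Proof.** We reduce from the NP-complete partition problem (Garey and Johnson, 1979). Given positive integers $d_0,\dots,d_{\nu-1}$, one must decide whether $\sum\pm d_j=0$ for some signs. Constants in $O(\cdot)$ are at most exponential in a polynomial of the input length. They do not depend on $\Pi$ in Step 1, nor on $\rho$ and $\lambda$ later.

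*Step 1: a quadratic program.* Let $J=4\nu-1$. Put $r_{4j+1}=3^jd_j$, $r_{4j+3}=3^{\nu+3}\sum_ld_l$, and $r_i=0$ for even $i$. Let $\mathcal P$ be the set of $(U_0,\dots,U_J)$ with

$$U_0=U_1=0,\qquad|U_{i+1}-2U_i+U_{i-1}|\le r_i\quad(0<i<J).$$

With sums over $0\le j<\nu$, define

$$Q(U)=\Pi\Big(U_J^2+\sum_jU_{4j}^2\Big)+\sum_j\big(9^jd_j^2-3U_{4j+1}^2+3U_{4j+2}^2-U_{4j+3}^2\big).$$

Write the second difference at $4j+1$ as $3^je_j$, so that $|e_j|\le d_j$. Suppose that all $U_{4j}$ vanish. Then

$$U_{4j+2}=2U_{4j+1}+3^je_j,\qquad U_{4j+3}=3U_{4j+1}+2\cdot3^je_j,$$

and $U_{4j+5}=-U_{4j+3}$ for $j<\nu-1$. Hence the last sum in $Q$ equals $\sum9^j(d_j^2-e_j^2)$, and $|U_J|=2\cdot3^{\nu-1}|\sum(-1)^je_j|$.

If a partition exists, suitable $e_j=\pm d_j$ give a point of $\mathcal P$ with $Q=0$. Suppose that none exists. Then

$$\sum9^j(d_j^2-e_j^2)\ge\sum(d_j-|e_j|)\ge1-\Big|\sum(-1)^je_j\Big|.$$

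If $Q(U)<1/2$, then $U_J$ and all $U_{4j}$ are $O(\Pi^{-1/2})$. The identities above then hold up to $O(\Pi^{-1/2})$, and give $Q(U)\ge1-O(\Pi^{-1/2})$. So $Q\ge1/2$ on $\mathcal P$ for a large integer $\Pi$ of polynomial length.

Increasing $\Pi$ if necessary and summing by parts, we write

$$Q(U)=Q_0+\sum_{i=1}^Ju_i(U_i^2-U_{i-1}^2),\qquad u_i\ge1.$$

*Step 2: the cash flows.* Measure time from $m$, on the interval $[-J,J]$. Put $\omega(t)=t^p$, $b=\lambda J$ and $k^0(\pm t)=\pm\lambda\omega(2t)/2$. For $t>0$ write a shock as

$$k(\pm t)=k^0(\pm t)+\lambda\big(\xi(t)\mp\zeta(t)\big),$$

so that $\xi,\zeta=O(1)$. For $0<s<t$, the upper inequality in (2) gives

$$\zeta\ge0,\qquad\zeta(s)\le\zeta(t)+\omega(t-s),\qquad|\xi(t)-\xi(s)|\le\zeta(s)+\zeta(t)+\kappa(s,t),\tag{10}$$

where

$$\kappa(s,t)=\omega(s+t)-\frac{\omega(2s)+\omega(2t)}2=\frac12\iint_{[s,t]^2}|\omega''(x+x')|\,dx\,dx'.$$

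Take a small $\rho>0$ and a $\lambda$ with $\lambda^{p^2/4}\le\rho^3$, and put $\Gamma=\rho^{1/2+p/4}$. For $0<i<J$ choose rational $g_i>0$ with

$$\rho r_i\le\kappa(i,i+g_i)\le\rho r_i+\rho^2.$$

Then $g_i=O(\sqrt\rho)$. We call $(i,i+g_i)$ a gap and $I_i=[i-1+g_{i-1},i]$ a block, where $g_0=0$. Let $u(t)=u_i$ on $I_i$ and $u(t)=\lambda\Gamma$ on the gaps.

Put $Y(t)=\int_0^t\xi$ and $Z(t)=\int_0^t\zeta$. The discount factor at $\pm t$ is that of $k^0$ multiplied by $e^{\lambda(Z\mp Y)}$. Since $u$ is a step function, there are finitely many net flows for which

$$S(k)=\lambda^2\rho^2\left(Q_0-\tfrac14\right)+2\int_0^Ju\;d\big(e^{\lambda Z}\cosh\lambda Y\big).$$

Let $z$ be the integral of $\zeta$ over the gaps, and let $[f]_I$ denote the increment of $f$ over $I$. Taylor's formula gives

$$\frac{S}{\lambda^2}=\rho^2\left(Q_0-\tfrac14\right)+\frac2\lambda\sum_iu_i\int_{I_i}\zeta+2\Gamma z+\sum_iu_i[Y^2+Z^2]_{I_i}+O(\lambda).\tag{11}$$

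*Step 3: a partition exists.* Take $U\in\mathcal P$ with $Q(U)=0$. On $I_i$ put $\zeta=0$ and $\xi=\rho(U_i-U_{i-1})$, and put $k(0)=0$. The integral formula shows that $\kappa$ is superadditive over intervals. So $|\xi(t)-\xi(s)|\le\kappa(s,t)$ for $s<t$ in the blocks. Hence

$$|k(\pm t)-k(\mp s)|\le\lambda\omega(s+t),$$

$$|k(\pm t)-k(\pm s)|\le\lambda\big(\omega(s+t)-\omega(2s)\big)\le\lambda\omega(t-s).$$

Linear interpolation gives a shock in the two-sided class, with $\xi,\zeta=O(\rho)$ on the gaps. Thus $z=O(\rho^{3/2})$, and the values of $Y$ at the ends of $I_i$ are $\rho U_{i-1}$ and $\rho U_i$ up to $O(\rho^{3/2})$. By (11),

$$S\le\lambda^2\rho^2\left(-\tfrac14+O(\rho^{p/4})\right).$$

*Step 4: no partition exists.* Let $k$ be in the one-sided class. We may assume that $S(k)\le\lambda^2$. Then (11) gives $\int_{I_i}\zeta=O(\lambda)$.

Shorten each block by $\sqrt\lambda$ at its right end. Averaging the second inequality in (10) over $t\in[s,s+\sqrt\lambda]$ gives $\zeta=O(\lambda^{p/2})$ on the shortened blocks. The same inequality then gives $\zeta=O(\rho^{p/2})$ on the gaps, so $z=O(\rho^{(1+p)/2})$.

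By concavity, the sum of $\kappa$ over consecutive intervals of equal length $d$ is at most $\omega(d)$. Apply the third inequality in (10) along $\lceil\lambda^{-p/4}\rceil$ equal steps. It shows that $\xi$ oscillates by $O(\lambda^{p^2/4})=O(\rho^3)$ on each shortened block. On the first block $\xi=O(\rho^3)$, because $k(0)=0$ implies $|\xi(t)|\le\zeta(t)+\omega(t)$.

By (10) again, the values of $\xi$ on the shortened blocks $I_i$ and $I_{i+1}$ differ by at most $\rho r_i+O(\rho^2)$. Also $|\xi|\le\zeta+O(\rho)$ on the gaps. Hence there is $U\in\mathcal P$ such that the values of $Y$ at the ends of $I_i$ are $\rho U_{i-1}$ and $\rho U_i$ up to $O(z+\rho^{3/2})$. Since $Q(U)\ge1/2$ and $Z^2$ is nondecreasing, (11) yields

$$S/\lambda^2\ge\rho^2/4+2\Gamma z-O\big((\rho+z)z+\rho^{5/2}\big).$$

Here $\rho+z=O(\Gamma\rho^{p/4})$, so for small $\rho$ the term $2\Gamma z$ absorbs the error containing $z$.

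We can therefore choose $\rho$ and $\lambda$ of polynomial length so that $\inf S\le-\lambda^2\rho^2/8$ if a partition exists, and $\inf S\ge\lambda^2\rho^2/8$ otherwise. Since $\bar L=O(1)$ and $bT\le1$, polynomially many digits of $V(q,K)$ decide the instance. $\square$

Unless P = NP, therefore, no exact formula for the guaranteed value over these classes can be evaluated in time polynomial in the input length and the number of digits. The next theorem shows that even the accuracy of Theorem 2 depends on concavity.

**Theorem 5.** *Let $w_+$ be a subadditive step modulus given as part of the data. Let $a=0$, $b<\infty$, and either $w_-=w_+$ or $w_-=\infty$. Unless P = NP, no algorithm computes $V(q,K)$ up to the factor $e^\varepsilon$ in time polynomial in the length of the data, $bT$ and $1/\varepsilon$.*

**Proof.** For a graph with edge set $\mathcal E$, let $\mu$ be the minimum of $\sum_{ij\in\mathcal E}\xi_i\xi_j$ over $|\xi_i|\le1$. It equals $|\mathcal E|$ minus twice the size of a maximum cut. So it is NP-hard to decide whether $\mu\le\mu_0$ for a given integer $\mu_0$ (Garey and Johnson, 1979). We may assume that the graph consists of two disjoint copies of one graph, with edges oriented alike and no isolated vertices.

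For each edge $ij$ write down the four labels $i,i,j,i$. This gives a list $\pi(1),\dots,\pi(D)$ with $D=4|\mathcal E|$. Put $T=N=(D+1)^2$ and $m=0$. Define $\omega_d$ for integers $d\ge1$ as follows.

- $\omega_{(D+1)l}=16$ for $1\le l\le D$, and $\omega_N=14$.
- For $1\le s\le D$, $\omega_{(D+1)l-s}=10$ if $l=D+1$, or if $l\le D$ and $\pi(l)=\pi(s)$.
- $\omega_d=12$ otherwise.

For a small $\delta>0$ and $t>0$ let

$$w_+(t)=\delta\big(6\lceil t\rceil+\omega_{\lceil t\rceil}\big),\qquad b=\delta(6N+16).$$

This modulus is nondecreasing and subadditive because $10\le\omega_d\le16$. Write the mean of a shock on $(j-1,j]$ as $\delta(6j+x_j)$, and put $x_0=0$. Averaging (2) gives

$$x_j-x_i\le\omega_{j-i},\qquad0\le i<j\le N.\tag{12}$$

For $\xi$ in the cube define the profile $x(\xi)$ by

$$x_l=5+\xi_{\pi(l)},\qquad x_{(D+1)l}=15+\xi_{\pi(l)}\qquad(1\le l\le D),$$

and $x_j=\omega_j$ for the remaining $j\ge1$. This profile satisfies (12). The case $i=0$ is clear. For $i\ge1$, a difference can exceed $10$ only between $s\le D$ and $(D+1)l$ with $l\le D$ and $\pi(l)\ne\pi(s)$, and there it is at most $12$. The step shock with these means is nondecreasing and belongs to the two-sided class.

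For an arbitrary shock of either class put $z=x-x(0)$ and $F_j=z_1+\dots+z_j$. The bound $b$ gives $z_j=O(N)$. Consider

$$R=\sum_{j\le D}z_j-\sum_{j>D}z_j=\sum_{l\le D}\big(z_l-z_{(D+1)l}\big)+\sum_{\text{remaining }j}(-z_j).$$

By (12), every term on the right is nonnegative. For $l,s\le D$, (12) also gives $z_{(D+1)l}\le1$ and $z_s\ge z_N-1$, and it gives $z_{(D+1)l}\le z_s$ when $\pi(l)=\pi(s)$. Let $\xi_i$ be the largest of $-1$ and the numbers $z_{(D+1)l}$ with $\pi(l)=i$. Then $\xi$ lies in the cube and

$$|x_j-x_j(\xi)|\le3R\quad\text{for all }j.\tag{13}$$

Put $\theta=1/(6D)$ and $u_j=1$ for $j>D$. On the four positions of each edge let $u_j$ take the values $-1+\theta,\ -1-2\theta,\ -1,\ -1+\theta$. There are net flows at the integer dates for which

$$S=-\delta^2\theta\left(\mu_0+\tfrac12\right)+\sum_ju_j\big(e^{-\delta F_j}-e^{-\delta F_{j-1}}\big).$$

The last sum equals

$$-\delta\sum_ju_jz_j+\frac{\delta^2}2\sum_ju_j(F_j^2-F_{j-1}^2),\tag{14}$$

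up to an error of at most $\delta^3N^{O(1)}$.

For the profile $x(\xi)$ the linear term in (14) vanishes. With $X=\sum_l\xi_{\pi(l)}$ we have $F_D=X$ and $F_N=2X$. The quadratic term is then

$$\delta^2\Big(X^2+\theta\sum_{ij\in\mathcal E}\xi_i\xi_j\Big).$$

Its minimum is $\delta^2\theta\mu$, because opposite minimizers on the two copies of the graph give $X=0$.

For an arbitrary shock, (13) shows that the linear term is at least $\delta(R-3RD\theta)=\delta R/2$. It also shows that the quadratic term differs from that of $x(\xi)$ by at most $\delta^2RN^{O(1)}$. Take $\delta=N^{-c}$ with a large absolute integer $c$. The linear term then absorbs this difference, and

$$\left|\inf_KS-\delta^2\theta\left(\mu-\mu_0-\tfrac12\right)\right|\le\delta^2\theta/4.$$

Since $\bar L=N^{O(1)}$ and $bT\le1$, knowing $V(q,K)$ with an inverse polynomial error decides whether $\mu\le\mu_0$. $\square$
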